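# The exact worst case of convex split and of message compression with ports

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex-split lemma of Anshu, Devabathini and Jain hides a correlated register by shuffling it among $n$ independent ones, once $n$ is large compared with $K=2^{\mathrm D_{\max}}$. We determine how far it can be improved. For every $n$ and $K$, the worst case over all quantum states is a classical binomial law, both for fidelity and for relative entropy. The same holds for every quantum Rényi divergence whose order is a positive integer or lies in $(0,2]\cup[3,4]$. It fails for orders in $(2,3)$ and for trace distance, where quantum states can be strictly worse than all classical ones. We also prove a matching lower bound for message compression. Among protocols in which the receiver only selects one of $n$ ports, with arbitrary shared entanglement, the convex-split protocol has exactly the optimal worst-case fidelity. If such a protocol may abort and must succeed with a fixed probability $s\in(1/K,1)$, its optimal worst-case error is exponentially small in $n$, and we find the exponent.

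---

A coherent quantum message can be compressed by a protocol in which Bob does almost nothing. In the scheme of Anshu, Devabathini and Jain [1], he holds halves of $n$ entangled pairs, called *ports*. Alice names a port, and he outputs it. If the message has max-information $\log K$ with the reference, then $n=\lceil K/\varepsilon^2\rceil$ ports give error $\varepsilon$. The analysis rests on the *convex-split lemma*, now a standard tool of one-shot information theory.

The lemma has been refined many times. There are bounds and exponents in terms of sandwiched Rényi divergences [2–6], a bound through hypothesis testing [7], and exact identities for quadratic divergences [8, 9]. These use finer information about the state than $K$, and they can be stronger for particular states. To our knowledge, they do not determine the best bound on fidelity or relative entropy in terms of $n$ and $K$, the parameters used in [1].

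When the reference is classical, the extremal example is known. Each independent register can be viewed as a fresh copy of the correlated one with probability $1/K$, so the number of copies is binomial. This is the comparison behind Hoeffding's inequality [10] and the privacy blanket of the shuffle model [11]. It has no direct quantum analogue, since monogamy may forbid even two registers from being correlated with the reference in the required way.

In this work we show that the binomial law is nevertheless the worst case for fidelity and relative entropy. We then show that its fidelity cannot be beaten in the worst case by any choice of shared entanglement or of Alice's measurement, as long as Bob only selects a port. Finally, we give examples in which the classical comparison fails.

### Preliminaries

Registers are finite dimensional and $\log$ is in base 2. Fidelity is $\mathrm F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, and $\mathrm D$ is the relative entropy. A *quantum Rényi divergence* $\mathbb D_\alpha$ is any function of two states that does not increase under channels and equals the classical Rényi divergence of order $\alpha$ on commuting states. The sandwiched, Petz, geometric and measured divergences are examples, in the ranges where they satisfy data processing. So are $-2\log\mathrm F$ for $\alpha=1/2$ and $\mathrm D$ for $\alpha=1$.

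Fix an integer $n\ge1$ and a real number $K>1$, and put $p=1/K$. A pair $(\rho_{PQ},\sigma_Q)$ is *$K$-bounded* if $\rho_{PQ}\le K\rho_P\otimes\sigma_Q$. The condition $\mathrm I_{\max}(P:Q)_\rho\le\log K$ means that some $\sigma_Q$ makes the pair $K$-bounded. The two states compared by the convex-split lemma are

$$
\tau=\frac1n\sum_{j=1}^n\rho_{PQ_j}\otimes\bigotimes_{i\ne j}\sigma_{Q_i},
\qquad
\omega=\rho_P\otimes\sigma_{Q_1}\otimes\dots\otimes\sigma_{Q_n}.
$$

Throughout,

$$
N\sim\mathrm{Binomial}(n,p),\qquad Z=\frac{KN}{n},\qquad \beta(n,K)=\mathbb E\sqrt Z .
$$

We write $\mathrm{kl}(u,p)=u\ln\frac up+(1-u)\ln\frac{1-u}{1-p}$.

### Convex split and the binomial law

Our main lemma shows that $\tau$ and $\omega$ can be prepared from a classical pair whose likelihood ratio is dominated by $Z$.

**Lemma 1 (Binomial domination).** *For every $K$-bounded pair there are a finitely supported distribution $\mu$ on $[0,K]$ and states $\gamma_y$ with*

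$$
\omega=\sum_y\mu(y)\gamma_y,\qquad \tau=\sum_y y\,\mu(y)\gamma_y, \tag{1}
$$

*such that $Y\sim\mu$ satisfies:*

1. *$\mathbb EY^m\le\mathbb EZ^m$ for all integers $m\ge1$, with equality for $m\le3$;*
2. *$\mathbb Ee^{tY}\le\mathbb Ee^{tZ}$ for all real $t$.*

The decomposition (1) is a reverse test in the sense of Matsumoto [12]. The moments are bounded by comparing each noncommutative word with its commutative value, a strategy familiar from Khintchine inequalities [13]. Here only the first and last occurrence of each letter matter, and no dimension enters.

**Theorem 2 (Sharp convex-split lemma).** *For every $K$-bounded pair,*

$$
\mathrm F(\tau,\omega)\ge\beta(n,K),\qquad \mathrm D(\tau\|\omega)\le\mathbb E[Z\log Z].
$$

*More generally, let $\alpha$ be a positive integer or lie in $(0,2]\cup[3,4]$. Then every quantum Rényi divergence satisfies*

$$
\mathbb D_\alpha(\tau\|\omega)\le\frac1{\alpha-1}\log\mathbb EZ^\alpha, \tag{2}
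$$

*with $\alpha=1$ understood as a limit. One classical pair attains all these bounds. If $n\ge2$ and $\rho_{PQ}$ is entangled, the fidelity bound is strict.*

To compare with [1], write $\mathbb E[Z\log Z]=\mathbb E\log\frac{K(1+N')}n$ with $N'\sim\mathrm{Binomial}(n-1,p)$. Jensen's inequality then gives their bound $\log(1+\frac{K-1}n)$. The case $\alpha=2$ of (2) for the sandwiched divergence follows from the identity in [8].

Lemma 1 also gives a multiplicative form of convex split. For $0<b<1<a<K$,

$$
\mathrm{Tr}(\tau-a\omega)_+\le a\,e^{-n\,\mathrm{kl}(ap,p)},\qquad
\mathrm{Tr}(b\omega-\tau)_+\le e^{-n\,\mathrm{kl}(bp,p)}. \tag{3}
$$

These bounds control a trace, whereas the operator Chernoff bound [14] controls an operator norm. In return they have no dimension factor, and they apply when $P$ and $Q$ are both quantum.

### Compressing one-way quantum messages with ports

Let $\Phi_{RAM}$ be a pure state, with $AM$ held by Alice and $R$ by the Referee. Any register of Bob's that the protocol does not touch is counted as part of $R$.

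In an *$n$-port protocol*, Alice and Bob share an arbitrary state $\theta_{EM_1\dots M_n}$. Alice holds $E$, and Bob holds the ports $M_j\equiv M$. Alice applies an arbitrary instrument from $AME$ to $A$ and sends its outcome $j\in[n]$. Bob outputs $M_j$. The *fidelity* $f$ of the protocol is the fidelity of the output with $\Phi$, and its *error* is $\sqrt{1-f^2}$. Up to rounding, superdense coding makes the cost $\frac12\log n$ qubits.

The protocol of [1] has this form, with $\theta$ a product of $n$ purifications of one state $\sigma_M$.

**Theorem 3 (Optimality of the convex-split protocol).** *For all $n\ge1$ and $K>1$:*

1. *For every $\Phi$ with $\mathrm I_{\max}(R:M)\le\log K$, the protocol of [1] with $n$ ports has fidelity at least $\beta(n,K)$.*
2. *For every $\delta>0$ there is such a $\Phi$ on which every $n$-port protocol has fidelity at most $\beta(n,K)+\delta$.*

*Moreover, for $n\ge K$,*

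$$
\left|\,1-\beta(n,K)^2-\frac{K-1}{4n}\right|\le\frac{3K(K-1)}{n^2}. \tag{4}
$$

Thus, for fixed $K$ and $\varepsilon\to0$, the worst-case cost of error $\varepsilon$ with ports is

$$
\tfrac12\log(K-1)+\log\tfrac1\varepsilon-1+o(1)\quad\text{qubits}.
$$

The bound in [1] is $\frac12\log K+\log\frac1\varepsilon$. For large $K$, port protocols can improve it by one qubit and no more.

In the hard example, $R$ labels a random subset of density $1/K$ in a large alphabet, and $M$ is a random element of that subset. Whatever the ports contain, they are independent of the subset. So about a binomial number of their distinct values fall inside it.

### Application: Compression with aborts

Now give Alice's instrument an additional outcome, *abort*, after which the input may be lost. Fidelity and error are conditioned on success. Let $e_n(K,s)$ be the infimum of $1-f^2$ over $n$-port protocols with success probability at least $s$, in the worst case over $\Phi$ with $\mathrm I_{\max}(R:M)\le\log K$.

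**Theorem 4.** *For $1/K<s<1$,*

$$
\lim_{n\to\infty}-\frac1n\ln e_n(K,s)=\mathrm{kl}\Big(\frac1{sK},\frac1K\Big).
$$

*In addition, let $\eta,\varepsilon\in(0,1)$ and $n\ge3K\eta^{-2}\ln(2/\varepsilon^2)$. Then, for every such $\Phi$, the product ports of [1] give error at most $\varepsilon$ and success probability at least $(1-\varepsilon^2)/(1+\eta)$.*

Hence a constant probability of aborting lowers the overhead from $\log\frac1\varepsilon$ to $\frac12\log\log\frac1\varepsilon+O(1)$ qubits. For fixed $K$ and $s$ as above, this is optimal for port protocols.

### Application: Port-based teleportation

Given an ensemble $\{p_i,\psi^i_M\}$ of pure states, put $|\Psi\rangle=\sum_i\sqrt{p_i}|i\rangle_R|\psi^i\rangle_M$, and suppose that $(\Psi_{RM},\sigma_M)$ is $K$-bounded. It is shown in [1] that the average squared fidelity of a channel on the ensemble is at least its squared fidelity on $\Psi$. Theorem 3 therefore improves their guarantee from $1-K/n$ to $\beta(n,K)^2$.

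For maximally entangled ports of dimension $d$ we have $K=d^2$. For $n\ge d^2$, the entanglement fidelity is then at least $1-\frac{d^2-1}{4n}-\frac{3d^4}{n^2}$. The first-order term is four times smaller than in the bound of [15]. It agrees with the asymptotics of the standard protocol found in [16].

### Where quantum states are worse

The gap in the range of $\alpha$ in Theorem 2 is necessary, and the binomial law is not extremal for trace distance.

**Theorem 5.** *Let $n\ge2$.*

1. *If $P$ is classical, every $K$-bounded pair satisfies (2) for all $\alpha>0$. It also satisfies $\frac12\|\tau-\omega\|_1\le\frac12\mathbb E|Z-1|$.*
2. *For every $K>1$, there is a $K$-bounded pair with $P$ a qubit that violates (2) for all $2<\alpha<3$.*
3. *Over all $2$-bounded pairs,*
$$
\sup\tfrac12\|\tau-\omega\|_1=\frac1{2\sqrt n},
$$
*and for $2<\alpha<3$,*
$$
\sup\mathbb D_\alpha(\tau\|\omega)=\frac1{\alpha-1}\log\frac{(1+n^{-1/2})^\alpha+(1-n^{-1/2})^\alpha}2 .
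$$

For $K=2$, the classical value $\frac12\mathbb E|Z-1|$ is strictly below $1/(2\sqrt n)$ and is asymptotic to $1/\sqrt{2\pi n}$. So the quantum worst case is asymptotically larger by a factor $\sqrt{\pi/2}$.

The interval $(2,3)$ is where the fourth derivative of $y^\alpha/(\alpha-1)$ is negative. The fourth derivative plays a similar role in Heinävaara's comparison of classical and free convolution [17].

### Conclusion

We have found the optimal form of the convex-split lemma in terms of $n$ and $K$, for fidelity, relative entropy and a range of Rényi divergences. The protocol built on it is exactly optimal in the worst case among port protocols. Our lower bounds do not cover more general decoders. We have not settled (2) for non-integer $\alpha>4$. For $K\ne2$, we have not found the worst case for trace distance or for $2<\alpha<3$.

## Appendix A: Preliminaries

We use four standard facts. The first two can be found in [18].

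**Fact A.1 (Fidelity).** On positive operators, $\mathrm F$ does not decrease under channels or when either argument is increased. It satisfies $\mathrm F(cA,B)=\sqrt c\,\mathrm F(A,B)$ and $\mathrm F(\sum_jA_j,\sum_jB_j)\ge\sum_j\mathrm F(A_j,B_j)$. For a projector $\Pi$, the definition gives $\mathrm F(A,\Pi A\Pi)=\mathrm{Tr}\,\Pi A$.

**Fact A.2 (Steering and Uhlmann's theorem).** Suppose Alice holds the purifying registers of $\omega$, and $0\le\omega'\le\omega$. She has a two-outcome measurement whose first outcome leaves an unnormalized purification of $\omega'$. Also, for any state $\tau$ and any purification of it, she has a local operation that reaches fidelity $\mathrm F(\omega,\tau)$ with that purification.

**Fact A.3 (Cauchy–Saalschütz formula).** For non-integer $\alpha>0$ and $y\ge0$,

$$
y^\alpha=\frac1{\Gamma(-\alpha)}\int_0^\infty\Big(e^{-ty}-\sum_{0\le i<\alpha}\frac{(-ty)^i}{i!}\Big)\frac{dt}{t^{1+\alpha}} .
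$$

Here $\Gamma(-\alpha)$ is negative for $\alpha\in(0,1)\cup(2,3)$ and positive for $\alpha\in(1,2)\cup(3,4)$.

**Fact A.4 (Binomial tails).** For $0<a<K$,

$$
\min_te^{-ta}\,\mathbb Ee^{tZ}=e^{-n\,\mathrm{kl}(ap,p)},
$$

and the minimizer has the sign of $a-1$. For fixed $1<a<K$, $\Pr[Z\ge a]=e^{-n\,\mathrm{kl}(ap,p)+o(n)}$. If $0<\eta\le1$ and $1+\eta<K$, then $\mathrm{kl}((1+\eta)p,p)\ge p\eta^2/3$.

## Appendix B: The sharp convex-split lemma

**Lemma B.1.** *Let $\Pi$ be a projector on $PF$, and let $\hat\sigma_F$ be a state with $\mathrm{Tr}_F[\hat\sigma_F\Pi]=pI_P$. Let $\Pi_j$ be a copy of $\Pi$ on $PF_j$, and put $H=\sum_{j=1}^n\Pi_j$. Write $\langle\cdot\rangle$ for the expectation in $\rho_P\otimes\hat\sigma^{\otimes n}$, where $\rho_P$ is any state. Then:*

1. *$\langle H^m\rangle\le\mathbb EN^m$ for all integers $m\ge1$, with equality for $m\le3$.*
2. *$\langle e^{tH}\rangle\le\mathbb Ee^{tN}$ for all real $t$.*
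3. *For $n\ge2$, $\mathbb EN^4-\langle H^4\rangle=\binom n2\langle C^\dagger C\rangle$, where $C=[\Pi_1,\Pi_2]$.*

*Proof.* Purify $\rho_P$ and each copy of $\hat\sigma$ separately, and let $\xi$ be the product of these purifications. Let $G_j$ project onto the purification of the $j$th copy of $\hat\sigma$. Then $G_j\xi=\xi$, and $G_j$ commutes with $\Pi_i$ and $G_i$ for $i\ne j$. The hypothesis gives

$$
G_j\Pi_jG_j=pG_j,\qquad\text{and hence}\qquad\|\Pi_jG_j\|=\|G_j\Pi_j\|=\sqrt p .
$$

Consider a word $W=\Pi_{i_1}\cdots\Pi_{i_m}$ with $r$ distinct indices. For each index $j$ in it, insert $G_j$ immediately before the first $\Pi_j$ and immediately after the last one. By the commutation relations, this does not change $\langle\xi|W|\xi\rangle$.

An index that occurs once now contributes a factor of norm $p$. An index that occurs more often contributes two factors of norm $\sqrt p$. All other factors are projectors. Therefore

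$$
|\langle W\rangle|\le p^r .
$$

The right side is the expectation of the same word in independent Bernoulli($p$) variables. Summing over words gives $\langle H^m\rangle\le\mathbb EN^m$.

An index that occurs exactly once can be deleted at the exact cost of a factor $p$. In a word of length at most three, either some index occurs once or all indices coincide. Since $\Pi_j^2=\Pi_j$, induction gives $\langle W\rangle=p^r$ for these words. This proves part 1.

For $t\ge0$, part 2 follows from the power series. For $t<0$, apply the case already proved to the projector $I-\Pi$, whose parameter is $1-p$:

$$
\langle e^{tH}\rangle=e^{tn}\langle e^{|t|(n-H)}\rangle\le e^{tn}\,\mathbb Ee^{|t|(n-N)}=\mathbb Ee^{tN}.
$$

For part 3, the same reductions give $\langle W\rangle=p^r$ for every word of length four, except the words $\Pi_i\Pi_j\Pi_i\Pi_j$ with $i\ne j$. Each unordered pair of indices therefore contributes

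$$
2p^2-\langle\Pi_1\Pi_2\Pi_1\Pi_2\rangle-\langle\Pi_2\Pi_1\Pi_2\Pi_1\rangle
$$

to the difference. This equals $\langle C^\dagger C\rangle$, because $\langle\Pi_1\Pi_2\Pi_1\rangle=\langle\Pi_2\Pi_1\Pi_2\rangle=p^2$. ∎

**Proof of Lemma 1.** Restrict $P$ and $Q$ to the supports of $\rho_P$ and $\sigma_Q$, and define

$$
X=p\,(\rho_P\otimes\sigma_Q)^{-1/2}\rho_{PQ}\,(\rho_P\otimes\sigma_Q)^{-1/2}.
$$

Then $0\le X\le I$ and $\mathrm{Tr}_Q[\sigma_QX]=pI_P$.

The identity $X=\int_0^1\mathbf 1[X>u]\,du$ writes $X$ as a finite convex combination $\sum_cw_c\Pi^{(c)}$ of its spectral projectors, with all $w_c>0$. Introduce a register $S$ that holds $c$, and set

$$
F=QS,\qquad\hat\sigma=\sigma_Q\otimes\sum_cw_c|c\rangle\langle c|,\qquad\Pi=\sum_c\Pi^{(c)}\otimes|c\rangle\langle c| .
$$

These satisfy the hypothesis of Lemma B.1.

Let $\hat\omega=\rho_P\otimes\hat\sigma^{\otimes n}$, which is positive definite. Tracing out $S_1,\dots,S_n$ sends $\hat\omega$ to $\omega$. It sends $\hat\omega^{1/2}\Pi_j\hat\omega^{1/2}$ to

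$$
\omega^{1/2}X_{PQ_j}\omega^{1/2}=p\,\rho_{PQ_j}\otimes\bigotimes_{i\ne j}\sigma_{Q_i}.
$$

Hence it sends $\frac Kn\hat\omega^{1/2}H\hat\omega^{1/2}$ to $\tau$.

Let $\frac KnH=\sum_yy\,\Lambda_y$ be the spectral decomposition. Its eigenvalues lie in $[0,K]$. Define

$$
\mu(y)=\mathrm{Tr}\,\hat\omega\Lambda_y,\qquad
\gamma_y=\frac1{\mu(y)}\mathrm{Tr}_{S_1\dots S_n}\big[\hat\omega^{1/2}\Lambda_y\hat\omega^{1/2}\big].
$$

Then (1) holds, and $\mathbb Eg(Y)=\langle g(KH/n)\rangle$ for every function $g$. Lemma B.1 gives both claims. ∎

**Proof of Theorem 2.** The channel that prepares $\gamma_y$ from $y$ sends the distributions $y\mu(y)$ and $\mu(y)$ to $\tau$ and $\omega$. By data processing,

$$
\mathbb D_\alpha(\tau\|\omega)\le\frac1{\alpha-1}\log\mathbb EY^\alpha, \tag{5}
$$

with $\mathbb E[Y\log Y]$ on the right when $\alpha=1$.

For integer $\alpha\ge2$, the bound (2) now follows from Lemma 1. For non-integer $\alpha<4$, the polynomial in Fact A.3 has degree at most three. Its expectations under $Y$ and $Z$ agree, so

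$$
\mathbb EZ^\alpha-\mathbb EY^\alpha=\frac1{\Gamma(-\alpha)}\int_0^\infty\big(\mathbb Ee^{-tZ}-\mathbb Ee^{-tY}\big)\frac{dt}{t^{1+\alpha}} . \tag{6}
$$

The integrand is nonnegative by Lemma 1. Thus $\mathbb EY^\alpha\ge\mathbb EZ^\alpha$ on $(0,1)$, and $\mathbb EY^\alpha\le\mathbb EZ^\alpha$ on $(1,2)\cup(3,4)$. This proves (2) in these ranges. Letting $\alpha\to1$ gives $\mathbb E[Y\log Y]\le\mathbb E[Z\log Z]$.

For equality, let $P$ be trivial and $Q$ a bit, with $\rho=|1\rangle\langle1|$ and $\sigma=\mathrm{diag}(1-p,p)$. The likelihood ratio of $\tau$ to $\omega$ is $K/n$ times the number of ones. Under $\omega$ it has the law of $Z$.

Finally, suppose $n\ge2$ and $\mathrm F(\tau,\omega)=\beta(n,K)$. Then $\mathbb E\sqrt Y=\mathbb E\sqrt Z$. By (6), $Y$ and $Z$ have the same Laplace transform, and hence the same law. Since $\hat\omega>0$, Lemma B.1(3) gives $[\Pi_1,\Pi_2]=0$.

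Write $\Pi=\sum_aA_a\otimes B_a$, with Hermitian $A_a$ on $P$ and linearly independent Hermitian $B_a$ on $F$. Then

$$
\sum_{a,b}[A_a,A_b]\otimes B_a\otimes B_b=0,
$$

so the $A_a$ commute. In their common eigenbasis, $X=\sum_i|i\rangle\langle i|\otimes X_i$ with $X_i\ge0$. Conjugating by $\rho_P^{1/2}\otimes\sigma_Q^{1/2}$ shows that $\rho_{PQ}$ is separable. ∎

**Proof of (3).** We first show that, for all $t>0$,

$$
\mathbb E[Y\,\mathbf 1_{Y>a}]\le a\,e^{-ta}\,\mathbb Ee^{tZ}.
$$

If $t\ge1/a$, use $y\le a\,e^{t(y-a)}$ for $y\ge a$, followed by Lemma 1. If $t<1/a$, Jensen's inequality shows that the right side is at least $a\,e^{-(1-1/a)}\ge1=\mathbb EY$. Optimizing over $t$ gives

$$
\mathbb E[Y\,\mathbf 1_{Y>a}]\le a\,e^{-n\,\mathrm{kl}(ap,p)}. \tag{7}
$$

By (1), $\mathrm{Tr}(\tau-a\omega)_+\le\mathbb E(Y-a)_+$, which is at most the left side of (7).

Similarly, $\mathrm{Tr}(b\omega-\tau)_+\le\Pr[Y\le b]\le e^{-tb}\,\mathbb Ee^{tZ}$ for all $t<0$. Fact A.4 completes the proof. ∎

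## Appendix C: Communication bounds for port protocols

### Upper bound

Choose $\sigma_M$ so that $(\Phi_{RM},\sigma_M)$ is $K$-bounded, and form $\tau$ and $\omega$ from this pair. The next lemma is the construction of [1], preceded by an optional filtering step.

**Lemma C.1.** *Let $0\ne\omega'$ satisfy $0\le\omega'\le\omega$. With $n$ purifications of $\sigma_M$ as ports, there is a protocol with success probability $\mathrm{Tr}\,\omega'$ and fidelity at least $\mathrm F(\omega'/\mathrm{Tr}\,\omega',\tau)$.*

*Proof.* Initially Alice holds the purifying registers of $\omega$. She steers to $\omega'$ by Fact A.2 and aborts on failure. She then applies Uhlmann's theorem with the following purification of $\tau$ as the target:

$$
\frac1{\sqrt n}\sum_j|j\rangle_J|\Phi\rangle_{RAM_j}|0\rangle_{L_j}\bigotimes_{i\ne j}|\sigma\rangle_{L_iM_i}.
$$

She measures $J$, sends the outcome, and discards the $L_i$. On the target vector, these steps and Bob's selection produce exactly $\Phi$. Monotonicity of fidelity proves the claim. ∎

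Taking $\omega'=\omega$ and using Theorem 2 proves Theorem 3(1).

For the upper bounds in Theorem 4, fix $a>1$ and put

$$
\tau_a=\sum_{y\le a}y\,\mu(y)\gamma_y,\qquad\delta=1-\mathrm{Tr}\,\tau_a=\mathbb E[Y\,\mathbf 1_{Y>a}].
$$

Then $\tau_a\le a\omega$ and $\tau_a\le\tau$. The second inequality gives $\mathrm F(\tau_a/(1-\delta),\tau)\ge\sqrt{1-\delta}$. Lemma C.1 with $\omega'=\tau_a/a$ therefore gives success probability $(1-\delta)/a$ and $1-f^2\le\delta$.

Take $a=1+\eta$. If $a\ge K$, then $\delta=0$. Otherwise (7) and Fact A.4 give $\delta\le2e^{-n\eta^2/(3K)}\le\varepsilon^2$. This proves the second statement of Theorem 4.

Next take $1<a<1/s$. By (7), the success probability exceeds $s$ for large $n$, uniformly in $\Phi$. Hence $e_n(K,s)\le a\,e^{-n\,\mathrm{kl}(ap,p)}$ for large $n$. Letting $a\uparrow1/s$ shows that the exponent is at least $\mathrm{kl}(p/s,p)$.

### Lower bound

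Let $\ell\ge n$ be an integer, and put $r=\lceil\ell/K\rceil$ and $K_\ell=\ell/r\le K$. Let $\pi$ be the uniform distribution on the $r$-element subsets $x\subseteq[\ell]$. Define

$$
|\Phi\rangle=\sum_x\sum_{m\in x}\sqrt{\pi(x)/r}\;|x\rangle_R|x,m\rangle_A|m\rangle_M .
$$

The state $\Phi_{RM}$ is diagonal and is at most $K_\ell\,\Phi_R\otimes I/\ell$. So $\mathrm I_{\max}(R:M)\le\log K$.

For $x\sim\pi$, let $Z_\ell=K_\ell\,|x\cap[n]|/n$. As $\ell\to\infty$, these bounded variables converge in law to $Z$.

**Lemma C.2.** *Consider any $n$-port protocol for this state, with fidelity $f$. If it never aborts, then $f\le\mathbb E\sqrt{Z_\ell}$. If its success probability is at least $s>0$, then*

$$
1-f^2\ge\tfrac12\,\mathbb E\big(\sqrt{Z_\ell}-s^{-1/2}\big)_+^2 .
$$

*Proof.* Both claims are immediate if $f=0$, since $\mathbb EZ_\ell=1$. Assume $f>0$.

*Step 1: the protocol yields a convex split.* Let $\Xi_j$ be the unnormalized state of $RAM_1\dots M_n$ after outcome $j$. Let $s_0=\sum_j\mathrm{Tr}\,\Xi_j$ be the success probability. Alice's instrument does not change the state of the other parties when all her outcomes are summed. Therefore

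$$
\nu:=\frac1{s_0}\sum_j\mathrm{Tr}_A\Xi_j\ \le\ \frac1{s_0}\,U,\qquad U:=\Phi_R\otimes\theta_{M_1\dots M_n}.
$$

If she never aborts, then $\nu=U$.

Define positive operators on the ports other than $j$ by

$$
\kappa_j=\frac{\langle\Phi|_{RAM_j}\,\Xi_j\,|\Phi\rangle_{RAM_j}}{s_0f^2}.
$$

By the definition of $f$, $\sum_j\mathrm{Tr}\,\kappa_j=1$. Thus $T=\sum_j\Phi_{RM_j}\otimes\kappa_j$ is a state. Fact A.1 gives

$$
\mathrm F(\nu,T)\ge\sum_j\mathrm F\Big(\frac{\Xi_j}{s_0},\frac{\Phi_{RAM_j}\Xi_j\Phi_{RAM_j}}{s_0f^2}\Big)=\frac{s_0f^2}{s_0f}=f . \tag{8}
$$

*Step 2: measurement.* Measure $R$ and all ports in the standard basis, with outcomes $x$ and $y=(y_1,\dots,y_n)$. We use the same letters for the resulting distributions. Then (8) still holds, and

$$
U(x,y)=\pi(x)\theta(y),\qquad T(x,y)=\pi(x)K_\ell\sum_jw_j(y)\,\mathbf 1[y_j\in x].
$$

Here $w_j(y)=\kappa_j(y_{-j})/\ell$, where $y_{-j}$ omits the $j$th entry. The totals $w(y)=\sum_jw_j(y)$ satisfy $\sum_yw(y)=1$.

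*Step 3: equal weights are best.* We claim that every continuous, convex, positively homogeneous function $g$ on $[0,\infty)^2$ satisfies

$$
\sum_{x,y}g\big(T(x,y),U(x,y)\big)\ge\mathbb E\,g(Z_\ell,1). \tag{9}
$$

Fix $y$, and choose $n$ distinct points $m_1,\dots,m_n$ that include all the $y_j$. Merging the weights of equal entries gives

$$
\sum_jw_j(y)\,\mathbf 1[y_j\in x]=\sum_iW_i\,\mathbf 1[m_i\in x],\qquad W_i\ge0,\quad\sum_iW_i=w(y).
$$

Under $\pi$, the indicators $\mathbf 1[m_i\in x]$ are exchangeable. Average over permutations of the $W_i$ and apply Jensen's inequality. This gives

$$
\sum_xg\big(T(x,y),U(x,y)\big)\ge\mathbb E\,g\big(w(y)Z_\ell,\theta(y)\big).
$$

A convex, positively homogeneous function is subadditive. Summing over $y$ therefore proves (9).

*Step 4: the two bounds.* Without aborts, take $g(u,v)=-\sqrt{uv}$. Then (8) and (9) give $f\le\sum\sqrt{TU}\le\mathbb E\sqrt{Z_\ell}$.

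With aborts, take $g(u,v)=(\sqrt u-\sqrt{v/s})_+^2$. This is convex, being the perspective of the convex function $(\sqrt u-s^{-1/2})_+^2$. Since $\nu\le U/s$,

$$
2(1-f^2)\ge2(1-f)\ge\sum_{x,y}\big(\sqrt T-\sqrt\nu\big)^2\ge\sum_{x,y}g(T,U)\ge\mathbb E\,g(Z_\ell,1).\qquad∎
$$

Letting $\ell\to\infty$ in the first claim proves Theorem 3(2). The second claim gives, for $1/s<a<K$,

$$
e_n(K,s)\ge\tfrac12\big(\sqrt a-s^{-1/2}\big)^2\Pr[Z\ge a].
$$

Apply Fact A.4 and let $a\downarrow1/s$. The exponent is at most $\mathrm{kl}(p/s,p)$, which completes the proof of Theorem 4.

### The estimate (4)

For $z\ge0$ and $u=z^2-1$, direct expansion gives

$$
z=1+\frac u2-\frac{u^2}8+\frac{u^3}{16}-\vartheta u^4,\qquad\vartheta=\frac{z^2+4z+5}{16(z+1)^4}\in\Big[0,\frac5{16}\Big].
$$

Put $z=\sqrt Z$ and $v=(K-1)/n$. For $n\ge K$, the central moments of $Z$ satisfy

$$
\mathbb Eu=0,\qquad\mathbb Eu^2=v,\qquad|\mathbb Eu^3|=\frac{v|K-2|}n\le\frac{vK}n,
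$$

$$
\mathbb Eu^4\le3v^2+\frac{vK^2}{n^2}\le\frac{4vK}n .
$$

Hence $|1-\beta-v/8|\le\frac{21}{16}vK/n$.

Also $z\ge1+u/2-u^2/2$, so $0\le1-\beta\le v/2$. Now use $1-\beta^2=2(1-\beta)-(1-\beta)^2$ and $v\le K/n$ to obtain

$$
\Big|1-\beta^2-\frac v4\Big|\le\Big(\frac{21}8+\frac14\Big)\frac{vK}n\le\frac{3vK}n .
$$

This is (4).

## Appendix D: Failure of the classical comparison

**Proof of Theorem 5.** We use $X$, $\Pi$ and $Y$ from the proof of Lemma 1. Equation (1) implies

$$
\|\tau-\omega\|_1\le\mathbb E|Y-1|. \tag{10}
$$

In both examples below, $X$ is itself a projector and commutes with $\rho_P\otimes\sigma_Q$. Then $\tau=\frac KnH\omega$ commutes with $\omega$, so (5) and (10) are equalities.

*Part 1.* If $P$ is classical, then $X$ and its spectral projectors are block diagonal in $P$. Given the value of $P$, the $\Pi_j$ act on independent registers and have mean $p$. Thus $Y$ has the law of $Z$, and the claims follow from (5) and (10).

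*Part 2.* Let $P$ be a maximally mixed qubit, and put $\lambda=\min(p,1-p)$. Let $Q$ be a classical register with six values $c$, each labelling a projector $\Pi^{(c)}$ on $P$. Their probabilities under $\sigma$ are:

- $\lambda/4$ for each of $|0\rangle\langle0|$, $|1\rangle\langle1|$, $|+\rangle\langle+|$ and $|-\rangle\langle-|$;
- $p-\lambda/2$ for $I$;
- $1-p-\lambda/2$ for $0$.

The average projector is $pI$. Hence

$$
\rho_{PQ}=\frac K2\sum_c\sigma(c)\,\Pi^{(c)}\otimes|c\rangle\langle c|
$$

is a state with $\rho_P=I/2$, and $(\rho,\sigma)$ is $K$-bounded.

The projectors $|0\rangle\langle0|$ and $|+\rangle\langle+|$ do not commute, so $[\Pi_1,\Pi_2]\ne0$. Lemma B.1(3) gives $\mathbb EY^4<\mathbb EZ^4$. The nonnegative, continuous integrand in (6) is therefore not identically zero. For $2<\alpha<3$ we have $\Gamma(-\alpha)<0$, so $\mathbb EY^\alpha>\mathbb EZ^\alpha$. This violates (2).

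*Part 3, upper bounds.* Let $V$ be uniform on the two points $y_\pm=1\pm n^{-1/2}$. For $K=2$, the variables $Y$, $Z$ and $V$ have the same first three moments. In particular $\mathbb E|Y-1|\le n^{-1/2}$, so (10) bounds the trace distance by $1/(2\sqrt n)$.

For $2<\alpha<3$, let $h$ be the cubic polynomial that agrees with $y^\alpha$ in value and first derivative at $y_+$ and $y_-$. The fourth derivative of $y^\alpha$ is negative on $(0,\infty)$. The Hermite remainder formula then gives $y^\alpha\le h(y)$ for $y\ge0$. Hence

$$
\mathbb EY^\alpha\le\mathbb Eh(Y)=\mathbb Eh(V)=\mathbb EV^\alpha,
$$

and (5) gives the stated bound.

*Part 3, matching example.* Let $\Gamma_1,\dots,\Gamma_m$ be traceless, pairwise anticommuting Hermitian unitaries on a register $P$ of $m$ qubits. Let $\sigma$ be uniform on the pairs $(i,b)\in[m]\times\{\pm1\}$, and put

$$
\rho_{PQ}=\frac1{2m}\sum_{i,b}\frac{I+b\,\Gamma_i}{2^m}\otimes|i,b\rangle\langle i,b| .
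$$

This pair is $2$-bounded. Given the values $(i_j,b_j)$ of the registers $Q_j$,

$$
\frac2nH=I+\frac1n\sum_jb_j\Gamma_{i_j}.
$$

When the $i_j$ are distinct, the last term is traceless and squares to $I/n$. The eigenvalues are then $y_+$ and $y_-$, with equal multiplicities.

The $i_j$ are distinct with probability tending to one as $m\to\infty$. So $Y$ converges in law to $V$, and both upper bounds are approached. ∎

## References

[1] A. Anshu, V. K. Devabathini and R. Jain, *Quantum message compression with applications*, arXiv:1410.3031; published as *Quantum communication using coherent rejection sampling*, Phys. Rev. Lett. 119, 120506 (2017).

[2] K. Li and Y. Yao, *Reliability function of quantum information decoupling via the sandwiched Rényi divergence*, Commun. Math. Phys. 405, 160 (2024).

[3] H.-C. Cheng and L. Gao, *Tight one-shot analysis for convex splitting with applications in quantum information theory*, arXiv:2304.12055.

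[4] H.-C. Cheng, L. Gao, C. Hirche, H.-W. Huang and P.-C. Liu, *Sharp estimates of quantum covering problems via a novel trace inequality*, arXiv:2507.07961.

[5] M. Berta, H.-C. Cheng and Y. Yao, *Tight any-shot quantum decoupling*, arXiv:2602.17430.

[6] *Strong converse exponents of quantum convex splitting and related tasks*, arXiv:2612.38882.

[7] M. M. Wilde, *Convex splitting by binary quantum hypothesis testing*, arXiv:2611.25496.

[8] G. Gour, *Convex split lemma without inequalities*, arXiv:2502.06526.

[9] *Exact χ² identities for quantum decoupling and convex splitting*, arXiv:2612.23159.

[10] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. 58, 13 (1963).

[11] B. Balle, J. Bell, A. Gascón and K. Nissim, *The privacy blanket of the shuffle model*, CRYPTO 2019.

[12] K. Matsumoto, *A new quantum version of f-divergence*, arXiv:1311.4722.

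[13] A. Buchholz, *Operator Khintchine inequality in non-commutative probability*, Math. Ann. 319, 1 (2001).

[14] R. Ahlswede and A. Winter, *Strong converse for identification via quantum channels*, IEEE Trans. Inf. Theory 48, 569 (2002).

[15] S. Ishizaka and T. Hiroshima, *Quantum teleportation scheme by selecting one of multiple output ports*, Phys. Rev. A 79, 042306 (2009).

[16] M. Christandl, F. Leditzky, C. Majenz, G. Smith, F. Speelman and M. Walter, *Asymptotic performance of port-based teleportation*, Commun. Math. Phys. 381, 379 (2021).

[17] O. Heinävaara, *Convolution comparison measures*, preprint.

[18] J. Watrous, *The Theory of Quantum Information*, Cambridge University Press (2018).
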